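\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,mathtools,amssymb}
\usepackage{array}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A lower bound on the conservatism of convex stability certificates for lossless inverter-based power grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
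\maketitle

\begin{abstract}
Decentralized certificates replace a system-wide stability analysis by many small tests.
For lossless inverter-based grids, an exact matrix criterion is known, together with a cycle-free relaxation that splits into one test per line.
In this work, we ask how far such certificates can be improved.
We allow any $N$ convex tests, each acting on $s$ affine functions of the inverse voltage-droop gains and of auxiliary variables, and designed with full knowledge of the grid.
On every connected topology of sufficiently large treewidth $w$, we construct susceptances and an operating point with flat voltages and arbitrarily small angles for which a certificate that captures all stabilizing gains up to a factor $\rho$ must satisfy $s\log_2(2N\rho)\ge w^{c_0}$, with an absolute constant $c_0>0$.
On planar lattices with $n$ buses, polynomially many tests of bounded size can thus be forced to lose a factor $2^{n^{\Omega(1)}}$, whereas tests of size $O(w^2)$ suffice for an exact certificate.
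The proof shows that the cycle contribution can simulate an arbitrary symmetric matrix.
The bound is a worst-case, asymptotic statement: the grids are finely tuned and $c_0$ is small.
\end{abstract}

\section{Introduction}

The stability of a power grid increasingly depends on the control settings of a large number of inverters.
Operators therefore need conditions on these settings that can be checked piece by piece.
Convex conditions are particularly useful, because they can serve as constraints in tuning and dispatch.

For lossless grids with reactive-power-voltage droop, Ba\v{c}i\'c \emph{et al.}~\cite{bacic} showed that small-signal stability is equivalent to the positive definiteness of one matrix.
They split this matrix into a cycle-free part and a cycle contribution, and they derived certificates for single nodes and single lines from the former.
In three IEEE test cases, the cycles had almost no effect on the admissible droop gains, while the local certificates were visibly conservative.
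Their line certificate contains free weights, which distribute the voltage stiffness of a bus over its lines.
This suggests a way to close the gap: let the tests share more variables, extend them to groups of lines, and add further tests for the cycles.

Here, we prove that no refinement of this kind has a good worst-case guarantee on meshed topologies, as long as the tests remain convex and small.
The tests may involve distant buses, share any number of auxiliary variables, and depend on the entire grid.
Nevertheless, every connected topology of sufficiently large treewidth $w$ carries a grid on which $N$ tests of size $s$ and a safety factor $\rho$ on the gains obey
\begin{equation*}
    s\log_2(2N\rho)\ge w^{c_0}.
\end{equation*}
Since $\rho$ enters through its logarithm, even a very generous safety factor does not help.
Conversely, a standard matrix decomposition achieves $\rho=1$ with $s=O(w^2)$ and $N\le 2n$ for $n$ buses.
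Treewidth thus determines the worst-case cost of convex certification, up to a polynomial and a factor $\log n$.

The paper proceeds as follows.
Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:problem} defines the model and the class of certificates.
In Section~\ref{sec:fundamental}, we show that a grid can simulate any symmetric matrix, and we construct a matrix that is hard to certify.
Section~\ref{sec:local} combines these results into the lower bound.
Section~\ref{sec:examples} gives examples and explains the scope of the bound.

\section{Literature Review}\label{sec:literature}

Most work on decentralized certificates constructs sufficient conditions.
The nodal criterion of Niehues \emph{et al.}~\cite{niehues} is recovered in~\cite{bacic}.
A counterpart of the cycle-free matrix appears in the convexity analysis of Dvijotham, Low and Chertkov~\cite{dvijotham}, who proved exactness on trees and left the gap on meshed networks open.
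Recent refinements use clusters of buses~\cite{rathnayake} or optimized multipliers~\cite{gorbunov}.
Peng and Liu~\cite{peng} obtain limits on conservatism from the fact that a certificate sees only a compressed report of the system.
Our bound has a different origin, since our certificates have complete information and are restricted only in their form.

In optimization, a description by small tests with auxiliary variables is called an extended formulation~\cite{yannakakis}.
The cone of positive semidefinite matrices has no exact formulation with smaller matrix blocks~\cite{fawzi,averkov}, and approximate formulations need many blocks~\cite{bfps,song}.
Exponential bounds for linear and small-block formulations of combinatorial problems have recently been derived from bounded independence~\cite{bounded}.
Monotone variants of linear formulations are studied in~\cite{oliveira,hrubes}.
Table~\ref{tab:comparison} compares the closest results.

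\begin{table*}[t]
\centering
\caption{Limits on certificates and on formulations with small tests.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\footnotesize
\begin{tabular}{@{}p{2.7cm}p{3.5cm}p{4.6cm}p{5.4cm}@{}}
\hline\hline
\textbf{Reference} & \textbf{Object} & \textbf{Tests} & \textbf{Result}\\
\hline
Ba\v{c}i\'c et al.~\cite{bacic} & stabilizing droop gains & cycle-free, nodal and line criteria & gap computed on three test cases\\
Peng, Liu~\cite{peng} & stability margin & any function of a compressed report & gap caused by indistinguishable systems\\
Fawzi~\cite{fawzi}, Averkov~\cite{averkov} & semidefinite cone & finitely many smaller matrix blocks & no exact formulation\\
Song, Parrilo~\cite{song} & semidefinite cone & small matrix blocks & many blocks needed to approximate the cone\\
\textbf{This work} & stabilizing droop gains & any $N$ convex tests of size $s$ & $s\log_2(2N\rho)\ge w^{c_0}$ in the worst case\\
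\hline\hline
\end{tabular}
\end{table*}

These results do not settle our question.
The droop gains change only the diagonal of the stability matrix, and the safety factor multiplies only what they add to it.
The distinction matters: if the whole diagonal of a positive definite matrix of order $\nu$ is multiplied by $\nu$, then tests on $2\times2$ blocks already certify it.
We are not aware of an earlier lower bound for diagonal variables that tolerates a superpolynomial factor.

Our proof borrows several general techniques.
We refute a formulation by a signed distribution and decompose families of sets into a fixed core and a spread remainder, as in~\cite{goos,kothari}.
The signed distribution is a low-degree truncation in the spirit of pseudo-calibration~\cite{barak}.
Lemma~\ref{lem:spread} is a weak form of the level-$k$ inequalities of~\cite{keller}, for which we include a short proof.
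Line crossings are removed by a linear version of the planar crossover of~\cite{mccoll}.

\section{Problem Statement}\label{sec:problem}

\subsection{Variables and network model}

We use the model of~\cite{bacic}.
The topology is a connected graph $G$ with $n$ buses, and the lines are lossless and static with susceptances $B_{ij}>0$.
Every bus carries an inverter with effective voltage-droop gain $k_i^q>0$.
We call $\kappa_i=1/k_i^q$ the \emph{stiffness} of bus $i$.
The inverters satisfy the passivity conditions of~\cite[Assumptions~1]{bacic}, which hold for standard droop control with any positive gains.
By~\cite[Theorem~1]{bacic}, the linearized system is then asymptotically stable modulo a uniform phase shift if and only if a symmetric matrix $\Xi$ is positive definite modulo this shift.
We need no other fact about the dynamics.

Our lower bound uses only \emph{flat grids}.
These have no shunts, unit voltage amplitudes, and phase angles $|\theta_i|\le\vartheta$ for a given $0<\vartheta<\pi/4$.
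The power set points are the injections produced by these angles.
Let $x$ and $z$ denote the perturbations of the phases and of the logarithmic amplitudes, and put $\theta_{ij}=\theta_i-\theta_j$.
After completing a square on each line, the quadratic form of $\Xi$ reads
\begin{align}
    V_\kappa(x,z)&=\sum_i\kappa_iz_i^2+\sum_{(i,j)}B_{ij}V_{ij},\label{eq:V}\\
    V_{ij}&=r_{ij}^2\cos\theta_{ij}+(z_i-z_j)^2\nonumber\\
    &\quad-(\sec\theta_{ij}-1)(z_i+z_j)^2,\nonumber\\
    r_{ij}&=x_i-x_j+(z_i+z_j)\tan\theta_{ij}.\nonumber
\end{align}
Omitting the terms $r_{ij}^2$ gives the cycle-free matrix $\Upsilon$ of~\cite{bacic}.
Their weighted sum, minimized over $x$, is the cycle contribution $\Upsilon_{\rm cycle}$.
From now on, definiteness of a shift-invariant form is understood modulo the shift.
For fixed susceptances and operating point, the \emph{stable set} $\cS$ consists of all positive vectors $\kappa$ for which $\Xi\succ0$.

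\subsection{Certificates}

\begin{definition}\label{def:certificate}
A set $\cC$ is \emph{described by $N$ tests of size $s$} if
\begin{equation*}
    \cC=\{\kappa:\ \exists\lambda\ \text{with}\ T_l(\kappa,\lambda)\in C_l\ \text{for}\ l=1,\dots,N\},
\end{equation*}
where $\lambda$ is a finite vector of auxiliary variables, each $T_l$ is an affine map to $\RR^s$, and each $C_l\subseteq\RR^s$ is convex.
Any number of affine equations in $(\kappa,\lambda)$ may be imposed in addition.
The set $\cC$ is a \emph{certificate} if $\cC\subseteq\cS$.
It has \emph{loss at most $\rho\ge1$} if $\rho\kappa\in\cC$ for all $\kappa\in\cS$.
\end{definition}

The maps $T_l$ and the sets $C_l$ may depend arbitrarily on the grid and its operating point.
The loss is the measure of conservatism used in~\cite{bacic}, taken in the worst case over gain profiles.
Along every profile $k_i^q=\bar k^qh_i$, a certificate with loss at most $\rho$ accepts all values of $\bar k^q$ below $1/\rho$ times the exact critical value.

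Conditions that are convex in $k_i^q$ or in $\log k_i^q$ are included.
We treat these quantities as auxiliary variables and add the $n$ convex tests $\kappa_i\ge1/k_i^q$ of size two.
The result is still a certificate, because increasing a stiffness preserves stability.

\subsection{Special cases: Cycle-free and exact certificates}\label{sec:special}

The nodal criterion of~\cite{bacic} consists of linear inequalities in $\kappa$.
To express the line criterion for a flat grid, put $R_{ii}=\kappa_i+2\sum_{j\ne i}B_{ij}$ and $W_{ij}=B_{ij}\sec\theta_{ij}$.
With optimally chosen weights, the criterion asks for numbers $\lambda_{ij}$ with $\sum_j\lambda_{ij}=R_{ii}$ and
\begin{equation}
    \begin{pmatrix}\lambda_{ij}-W_{ij}&-W_{ij}\\-W_{ij}&\lambda_{ji}-W_{ij}\end{pmatrix}\succ0
    \label{eq:line-test}
\end{equation}
on every line.
These are tests of size two, and they imply $\Upsilon\succ0$.
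The converse holds by a standard argument~\cite{boman}.
If $\Upsilon\succ0$, its sign pattern provides a positive vector $\phi$ with $\Upsilon\phi>0$, and we can choose $\lambda_{ij}>W_{ij}(1+\phi_j/\phi_i)$.
Hence the global cycle-free criterion also fits definition~\ref{def:certificate} with $s=2$.

Larger tests give an exact certificate.
A graph of treewidth $w$ has a tree decomposition with at most $n$ bags of at most $w+1$ buses.
Fix the phase of one bus.
By the chordal decomposition theorem~\cite{agler}, $\Xi\succ0$ if and only if $\Xi$ is a sum of positive definite blocks supported on the bags.
Taking the blocks as auxiliary variables and adding the tests $\kappa_i>0$, we obtain
\begin{equation}
    \rho=1,\qquad N\le2n,\qquad s\le(w+1)(2w+3).
    \label{eq:upper}
\end{equation}

\section{Fundamental Results}\label{sec:fundamental}

\subsection{Universality of the stability matrix}

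All off-diagonal entries of $\Upsilon$ are nonpositive.
We first show that no such structure survives once the cycles are included.

\begin{theorem}\label{thm:universal}
There is an absolute constant $C$ with the following property.
Let $A$ be a real symmetric matrix of order $\nu$, and let $\cD$ be a finite set of nonnegative vectors with $A+\diag(d)\succ0$ for all $d\in\cD$.
Let $\rho_0\ge1$ and $0<\vartheta<\pi/4$.
If the connected graph $G$ contains the square lattice of side $C\nu^4$ as a minor, then there are a flat grid on $G$, a positive vector $\kappa^0$, and a matrix $\Gamma$ with nonnegative entries such that
\begin{enumerate}
\item $\kappa^0+\Gamma d\in\cS$ for all $d\in\cD$,
\item if $\rho\kappa^0+\Gamma d\in\cS$ for some $d\in\RR^\nu$ and $\rho\in[1,\rho_0]$, then $A+\diag(d)\succ0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We repeatedly use Finsler's lemma: if $V_1\succeq0$ and $V_0\succ0$ on $\ker V_1$, then $V_0+\Lambda V_1\succ0$ for all large $\Lambda$.
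Choose $\varepsilon>0$ such that $A'=A-\varepsilon I$ still satisfies $A'+\diag(d)\succ0$ on $\cD$.

First, we pass to a planar graph with signed weights.
Every shift-invariant quadratic form can be written as $\sum_{i<j}\alpha_{ij}(x_i-x_j)^2$ with real weights.
Evaluating $A'+\diag(d)$ at $f=(x_1-x_0,\dots,x_\nu-x_0)$ thus gives such a form on the complete graph with vertices $0,\dots,\nu$.
The number $d_i$ is added to the weight of edge $(0,i)$.

Orient the edges and draw them in the plane in general position, with $O(\nu^4)$ crossings.
Replace each crossing by a small wheel with hub $o$.
Its rim vertices $p,q$ lie on the two edges just before the crossing, and $p',q'$ lie on the same edges just after it.
Consider the penalty
\begin{multline*}
    (x_p+x_q-2x_o)^2+(x_p+x_{q'}-2x_o)^2\\+(x_{p'}+x_q-2x_o)^2 .
\end{multline*}
Each square is shift-invariant and involves a triangle of the wheel, so it is represented by signed weights on that triangle.
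The penalty vanishes exactly when $x_{p'}=x_p$, $x_{q'}=x_q$, and $x_o=(x_p+x_q)/2$.

The wheels cut every original edge into segments.
We penalize the squared difference across each segment except the last, which inherits the weight of the original edge.
The total penalty vanishes exactly when the values at the original vertices are copied along the edges and averaged at the hubs.
Multiplying it by a large constant, we obtain a connected planar graph $H$ with $O(\nu^4)$ vertices and a form
\begin{equation}
    \sum_{e=(i,j)\in H}(\alpha_e+d_e)(x_i-x_j)^2 .
    \label{eq:signed}
\end{equation}
Here $d_e$ is the corresponding entry of $d$ on $\nu$ designated edges and zero otherwise.
The form is positive definite for $d\in\cD$.
On the kernel of the penalty, it equals $f^\top(A'+\diag(d))f$ for every $d$.

Second, we realize a signed weight by three lines.
Replace each edge $e=(i,j)$ of $H$ by a path $i,i',j',j$ with angles $0,\vartheta,-\vartheta,0$, and call the vertices of $H$ terminals.
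Put $\chi=2(\tan2\vartheta-\tan\vartheta)>0$.
The outer lines have susceptance $\Lambda_1$, and the middle line has susceptance
\begin{equation*}
    B_e=\frac{2\Lambda_1(2-\sec\vartheta)-\chi^2\alpha_e}{4(\sec2\vartheta-1)},
\end{equation*}
which is positive for large $\Lambda_1$.
Suppose that $z$ vanishes at the terminals, and write $z_{i'}=\zeta+\zeta'$ and $z_{j'}=\zeta-\zeta'$.
The three lines then contribute to~\eqref{eq:V} the amount
\begin{multline}
    \Lambda_1(r_{ii'}^2+r_{j'j}^2)\cos\vartheta+B_er_{i'j'}^2\cos2\vartheta\\
    +[2\Lambda_1(2-\sec\vartheta)+4B_e]\zeta'^2+\chi^2\alpha_e\zeta^2 .
    \label{eq:gadget}
\end{multline}
This is affine in $\Lambda_1$.
The coefficient of $\Lambda_1$ is positive semidefinite and vanishes exactly when $\zeta'$ and the three residuals $r$ vanish.
Moreover,
\begin{equation}
    r_{ii'}+r_{i'j'}+r_{j'j}=x_i-x_j+\chi\zeta .
    \label{eq:loop}
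\end{equation}
On this kernel, the values $x_i,x_j$ are therefore free and determine all other variables of the path, and~\eqref{eq:gadget} equals $\alpha_e(x_i-x_j)^2$.
An additional stiffness $\chi^2d_e$ at $i'$ contributes $d_e(x_i-x_j)^2$.

Third, we embed the construction in $G$.
A planar graph with $h$ vertices is a minor of a square lattice of side $O(h)$~\cite{rst}.
For a suitable $C$, the subdivided graph is thus a minor of $G$.
Since $G$ is connected, we may assume that the branch sets of this minor cover all buses.
Each branch set receives the angle of its vertex.
Each edge of the subdivided graph is represented by one line with the susceptance given above.
Lines inside branch sets receive the susceptance $\Lambda_2$, and all remaining lines receive a small susceptance $\beta$.
We set $\kappa_i^0=\Lambda_2$ in the terminal branch sets and $\kappa_i^0=\beta$ elsewhere.
The matrix $\Gamma$ adds $\chi^2d_e$ to the stiffness of one bus in the branch set of $i'$.

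The coefficient of $\Lambda_2$ in $V_{\rho\kappa^0+\Gamma d}$ is positive semidefinite.
It vanishes exactly when $x,z$ are constant on branch sets and $z=0$ at the terminals.
Within this subspace, restrict further to the kernel of the coefficient of $\Lambda_1$.
The resulting subspace does not depend on $\beta,\Lambda_1,\Lambda_2$.
On it, $V_{\rho\kappa^0+\Gamma d}$ equals~\eqref{eq:signed} plus $\beta$ times a form that is independent of $d,\beta,\Lambda_1,\Lambda_2$ and bounded for $\rho\le\rho_0$.

We choose $\beta$ so small that this perturbation preserves positive definiteness for $d\in\cD$ and is at most $\varepsilon|f|^2$ on the kernel of the penalty.
Finsler's lemma, applied first to $\Lambda_1$ and then to $\Lambda_2$, gives statement~1.
Finally, each $f\neq0$ extends to a vector $(x,z)$ that is not a pure shift and satisfies
\begin{equation*}
    V_{\rho\kappa^0+\Gamma d}(x,z)\le f^\top(A+\diag(d))f
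\end{equation*}
for all $d$ and all $\rho\in[1,\rho_0]$.
This gives statement~2.
\end{proof}

\subsection{A matrix that is hard to certify}

Our second result concerns matrices only.

\begin{theorem}\label{thm:matrix}
For every sufficiently large power of two $L$, there are a symmetric matrix $A$ of order $\nu\le2L^{3132}$ and a set $\cD\subseteq\{0,1\}^\nu$ with $A+\diag(d)\succ0$ on $\cD$ such that the following holds.
If $\cC\subseteq\RR^\nu$ is described by $N$ tests of size $s$, contains $\rho\cD$ for some $\rho\ge1$, and satisfies $A+\diag(d)\succeq0$ for all $d\in\cC$, then
\begin{equation*}
    s\log_2(2N\rho)\ge\sqrt L .
\end{equation*}
\end{theorem}

The proof occupies the rest of this section.
All estimates hold for large $L$, with absolute implied constants.
We make no attempt to optimize the exponents and set
\begin{equation*}
    m=L^{3000},\quad \mu=m^{-1/2},\quad \epsilon=L^{-90},\quad \delta=L^{-130}.
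\end{equation*}

Since $m$ is a power of four, $\RR^m$ has $m/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm\mu$~\cite{calderbank}.
Let $b_i$, $i\in\cJ$, be the vectors of $L^2/\delta$ of these bases, and put $J=|\cJ|=mL^2/\delta$.
From further bases, we assign $1/\delta$ private \emph{partner} vectors to each $i\in\cJ$.
The set $\cI$ of all indices, including the partners, comprises $n_b\le2L^{262}$ bases.
For $y\in\RR^m$, we write $y_i=\ip{b_i}{y}$.

Let $A$ be the matrix of the form
\begin{equation}
    \sum_{i\in\cJ}(y_i-u_i)^2-\frac{L^2}{4}|y|^2,\qquad (y,u)\in\RR^m\times\RR^{\cJ}.
    \label{eq:A}
\end{equation}
For $a\subseteq\cJ$, let $d_a$ equal one on the coordinates $u_i$ with $i\in a$ and zero elsewhere.
We call $a$ \emph{good} if $\sum_{i\in a}b_ib_i^\top\succ\frac{L^2}{2}I$, and we put $\cD=\{d_a:a\text{ good}\}$.
Minimizing over $u$ turns the form of $A+\diag(d_a)$ into $\frac12\sum_{i\in a}y_i^2-\frac{L^2}{4}|y|^2$.
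Hence $A+\diag(d)\succ0$ on $\cD$.

From now on, $a$ is random and contains each $i\in\cJ$ independently with probability $\delta$.
Then $\EE\sum_{i\in a}b_ib_i^\top=L^2I$, and the matrix Chernoff inequality~\cite[Remark~5.3]{tropp} gives
\begin{equation}
    \Pr[a\text{ is not good}]\le me^{-L^2/8}.
    \label{eq:bad}
\end{equation}

We now construct a signed distribution of $(a,y)$ under which $y$ appears to be nearly orthogonal to all $b_i$ with $i\in a$.
This cannot happen for a good set $a$, but small tests will be unable to detect the negative mass.
For $S\subseteq\cI$ with $|S|\le6L$, let $\gamma_S$ be the centered Gaussian law with covariance
\begin{equation*}
    \Sigma_S=I-(1-\epsilon)\sum_{i\in S}b_ib_i^\top .
\end{equation*}
We have $\frac\epsilon2I\preceq\Sigma_S\preceq I$, because the Gram matrix of these $b_i$ has norm at most $1+6L\mu$.
Introduce formal variables $\xi_i$, $i\in\cI$.
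We define a linear map $\cW$ from multilinear polynomials of degree at most $6L$ to signed measures on $\RR^m$ by
\begin{equation*}
    \cW\Big(\prod_{i\in S}(1+\xi_i)\Big)=\gamma_S .
\end{equation*}
For $i\in\cJ$, let $\bar\xi_i$ be the average of the variables of its partners, and put
\begin{equation*}
    \tilde\xi_i=(1+\xi_i)(1-\bar\xi_i)-1,\qquad
    \eta_i=\frac{\one_{i\in a}-\delta}{1-\delta}.
\end{equation*}
The partners compensate for the loss of total variance.
Note that $\EE\eta_i=0$, and that $\eta_i=1$ for $i\in a$.
A set as a subscript of $\tilde\xi$ or $\eta$ denotes the product over this set.
Our signed distribution is
\begin{equation}
    D_a=\cW\Big(\sum_{S\subseteq\cJ,\ |S|\le2L}\eta_S\,\tilde\xi_S\Big).
    \label{eq:D}
\end{equation}

\subsection{Tools from Gaussian and Boolean analysis}

Let $\Omega=I+\one\one^\top/m$ on $\RR^{\cI}$.
For a tensor $c$ of order $k$, we put $\|c\|_\Omega^2=\ip{c}{\Omega^{\otimes k}c}\ge\|c\|_2^2$.

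\begin{lemma}\label{lem:gauss}
Let $K\subseteq\cI$ with $|K|\le L$, and let $1\le k\le5L$.
Suppose that $c_{i_1\dots i_k}$ vanishes whenever two indices coincide or one index lies in $K$.
Then the density $h$ of
\begin{equation*}
    \cW\Big(\prod_{i\in K}(1+\xi_i)\sum c_{i_1\dots i_k}\xi_{i_1}\cdots\xi_{i_k}\Big)
\end{equation*}
with respect to $\gamma_K$ satisfies $\|h\|_{2L}\le L^{63k}\|c\|_\Omega$, where the norm is taken under $\gamma_K$.
\end{lemma}

\begin{proof}
First, we normalize $\gamma_K$.
For $i\notin K$, put $v_i=\sqrt{1-\epsilon}\,\Sigma_K^{-1/2}b_i$.
The Woodbury identity gives
\begin{equation*}
    |\ip{v_i}{v_j}-(1-\epsilon)\ip{b_i}{b_j}|\le2L\mu^2/\epsilon .
\end{equation*}
Hence $|v_i|^2\le1-\epsilon/2$, and $|\ip{v_i}{v_j}|\le2\mu$ for $i\ne j$.
On the indices outside $K$, we also have
\begin{equation}
    \big(\ip{v_i}{v_j}^t\big)_{ij}\preceq2\Omega\qquad\text{for all integers }t\ge2 .
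    \label{eq:gram}
\end{equation}
Indeed, $(\ip{b_i}{b_j}^2)_{ij}\preceq\Omega$, since the bases are unbiased.
For $t=2$, the left-hand side of~\eqref{eq:gram} differs from $(1-\epsilon)^2$ times this matrix by a matrix with absolute row sums $O(Ln_b\mu/\epsilon)\le1$.
For $t\ge3$, its diagonal is at most one and its off-diagonal absolute row sums are at most $8n_b\mu\le1$.

Second, we derive a formula for the moments.
Under $\gamma_K$, the vector $\tilde y=\Sigma_K^{-1/2}y$ is standard normal.
Put $\mathcal E(\zeta)=\exp(\mathrm i\ip{\zeta}{\tilde y}+|\zeta|^2/2)$.
Comparing characteristic functions shows that the density of $\gamma_{K\cup S}$ with respect to $\gamma_K$ is the average of $\mathcal E(\sum_{i\in S}\tau_iv_i)$ over independent standard normal $\tau_i$.
A factor $\xi_i$ in place of $1+\xi_i$ therefore corresponds to integrating $\tau_i$ against the signed measure $\sigma$, defined as the standard normal law minus the point mass at zero.

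Put $r=2L$ and $M=rk\le10L^2$.
The product $h^r$ has $r$ factors with $k$ \emph{slots} each.
Slot $\alpha$ carries an index $i_\alpha$ and a variable $\tau_\alpha$.
Since $\EE\prod_l\mathcal E(\zeta_l)=\exp(-\sum_{l<l'}\ip{\zeta_l}{\zeta_{l'}})$, we obtain
\begin{equation}
    \EE h^r=\sum_{(i_\alpha)}\prod_{l=1}^rc_{(l)}\int
    e^{-\sum\tau_\alpha\tau_\beta\ip{v_{i_\alpha}}{v_{i_\beta}}}\,d\sigma^{\otimes M}.
    \label{eq:moment}
\end{equation}
Here $c_{(l)}$ is the entry of $c$ at the indices of factor $l$.
The sum in the exponent runs over unordered pairs of slots in different factors.

We group the index assignments by the partition $\pi$ of the slots into blocks of equal indices.
A block contains at most one slot of each factor.
The pairs inside a block $B$ contribute a weight $\phi_B$ that depends on the common index and satisfies
\begin{equation*}
    0<\phi_B\le\bar\phi_B:=\exp\Big(\frac{1-\epsilon/2}{2}\sum_{\alpha\in B}\tau_\alpha^2\Big).
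\end{equation*}
For a singleton block, $\phi_B=1$, and we set $\bar\phi_B=1$.
We expand the remaining exponential in a power series, which converges absolutely under the integral because $\mu M<\epsilon/4$.
A term of order $E$ is specified by a sequence of $E$ pairs of slots.
Let $t_\alpha$ be the number of these pairs containing $\alpha$.
The term equals
\begin{equation*}
    \frac{(-1)^E}{E!}\int\Theta\prod_\alpha\tau_\alpha^{t_\alpha}\,d\sigma^{\otimes M},
\end{equation*}
where
\begin{equation*}
    \Theta=\sum\prod_lc_{(l)}\prod_B\phi_B\prod_{\text{pairs}}\ip{v_{i_\alpha}}{v_{i_\beta}},
\end{equation*}
and the sum runs over the assignments with partition $\pi$.
The measure $\sigma$ is even and has total mass zero.
Thus the term vanishes unless $t_\alpha\ge2$ at each of the $M_1$ singleton slots.
For the remaining terms, the \emph{excess} $X=E-M_1$ is nonnegative, and the sum of $t_\alpha$ over the other slots is at most $2X$.

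Third, we show that
\begin{equation}
    \frac{|\Theta|}{\prod_B\bar\phi_B}\le\|c\|_\Omega^r\min\big\{(2M)^M,\ (4n_b)^{M/2}(2\mu)^X\big\}.
    \label{eq:theta}
\end{equation}
We use a consequence of the Cauchy--Schwarz inequality: if every leg of a collection of tensors is contracted with a leg of a \emph{different} tensor, then the result is bounded by the product of their Euclidean norms.
Equality of the indices in a block is enforced by linking its slots in a chain with factors $\ip{e_{i_\alpha}}{e_{i_\beta}}$, where the $e_i$ are the standard basis vectors of $\RR^{\cI}$.

For the second bound in~\eqref{eq:theta}, we take absolute values and estimate each of the $E$ inner products by $2\mu$.
We drop the requirement that different blocks have different indices, and we contract the singleton slots with all-ones vectors.
This gives the bound
\begin{equation*}
    (2\mu)^E(mn_b)^{M_1/2}\|c\|_2^r=(4n_b)^{M_1/2}(2\mu)^X\|c\|_2^r .
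\end{equation*}

For the first bound, we write the indicator that different blocks have different indices as $\det(\ip{e_{i_B}}{e_{i_{B'}}})_{B,B'}$, where $i_B$ is the index of block $B$.
Each of the at most $M!$ terms of this determinant merges some blocks and leaves the indices otherwise unrestricted.
It contributes zero if two slots of one factor are merged.
Otherwise, its contribution is a contraction of $r$ tensors as above.
Each tensor arises from $c$ by replacing the index $i$ in slot $\alpha$ by $v_i^{\otimes t_\alpha}$, tensored with one copy of $e_i$ for each link at this slot.
The weight $\phi_B/\bar\phi_B\le1$ is attached to one slot of $B$.
At a slot with a link, the resulting vectors are orthogonal and have norm at most one.
A slot without a link is a singleton, so $t_\alpha\ge2$ and~\eqref{eq:gram} applies.
Every tensor therefore has norm at most $2^{k/2}\|c\|_\Omega$, which proves~\eqref{eq:theta}.

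Finally, we sum the terms.
Let $\mathfrak m_t$ be the $t$th absolute moment of a standard normal variable.
Integration against $|\sigma|$ contributes at most $2\mathfrak m_{t_\alpha}$ at a singleton slot.
At any other slot, it contributes at most $2(2/\epsilon)^{(t_\alpha+1)/2}\mathfrak m_{t_\alpha}$, including the share of $\bar\phi_B$.
H\"older's inequality gives $\prod_\alpha\mathfrak m_{t_\alpha}\le\mathfrak m_{2E}\le2^EE!$.
There are at most $M^M$ partitions and at most $(M^2/2)^E$ sequences of pairs, and $E\le M+X$.
Hence
\begin{multline*}
    \frac{\EE h^r}{\|c\|_\Omega^r}\le M^M\Big(\frac{8M^4}{\epsilon}\Big)^{M/2}\sum_{X\ge0}\Big(\frac{2M^2}{\epsilon}\Big)^X\\
    \times\min\big\{(2M)^M,\ (4n_b)^{M/2}(2\mu)^X\big\}.
\end{multline*}
The terms with $X\le M/10$ add up to at most $2(2M)^M(2M^2/\epsilon)^{M/10}$.
The other terms add up to at most one, because $4M^2\mu/\epsilon=O(L^{-1406})$ and $\sqrt{4n_b}=O(L^{131})$.
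The $M$th root of the right-hand side is thus $O(M^{4.2}\epsilon^{-0.6})=O(L^{62.4})\le L^{63}$.
\end{proof}

\begin{lemma}\label{lem:paired}
Let $K\subseteq\cJ$ with $|K|\le L$, and let $0\le k\le2L$.
Let $H=\sum c_S\tilde\xi_S$, where $S$ ranges over the $k$-subsets of $\cJ\setminus K$.
Then the density $h$ of $\cW(H\prod_{i\in K}(1+\tilde\xi_i))$ with respect to $\gamma_K$ satisfies
\begin{equation*}
    \|h\|_{2L}\le2(2L^{63})^k\|c\|_2 .
\end{equation*}
For $H=1$, we have $\|h-1\|_{2L}=O(1/L)$.
\end{lemma}

\begin{proof}
We list each $S$ in increasing order and expand every factor as $\tilde\xi_i=(\xi_i-\bar\xi_i)-\xi_i\bar\xi_i$.
Let $\bar e_i$ be the coefficient vector of $\bar\xi_i$.
The vectors $e_i-\bar e_i$ are orthogonal to $\one$, so their Gram matrix in the metric $\Omega$ is $(1+\delta)I$.
The Gram matrix of the tensors $e_i\otimes\bar e_i$ in the metric $\Omega^{\otimes2}$ has norm at most $\delta+2/m+J/m^2\le2\delta$.
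When we apply lemma~\ref{lem:gauss} to all terms of the expansion, each of the $k$ positions therefore costs a factor
\begin{equation*}
    L^{63}\sqrt{1+\delta}+L^{126}\sqrt{2\delta}\le2L^{63}.
\end{equation*}
We also expand $\prod_{i\in K}(1-\bar\xi_i)$.
Since $\|\bar e_i\|_\Omega^2\le2\delta$, each $\bar\xi_i$ costs at most $2L^{-2}$.
The nonconstant terms of this product thus have total weight at most $(1+2L^{-2})^L-1=O(1/L)$.
Both claims follow.
\end{proof}

The next lemma bounds the coefficients that arise when $a$ is conditioned on a spread event.
It applies to a random subset of density $\delta$ of any finite ground set.

\begin{lemma}\label{lem:spread}
Let $g(a)$ be a real function with $|g|\le2^L$ and $\EE[|g|\one_{S\subseteq a}]\le(2\delta)^{|S|}$ for all sets $S$.
Then, for $0\le k\le2L$,
\begin{equation*}
    \sum_{|S|=k}(\EE[g\eta_S])^2\le(L^3\delta)^k .
\end{equation*}
\end{lemma}

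\begin{proof}
We use induction on $k$, the case $k=0$ being immediate.
Put $c_S=\EE[g\eta_S]$, $q=\sum c_S^2$, and $P=\sum c_S\eta_S$, with sums over $|S|=k$.
Since $\EE|g|\le1$ and $|g|\le2^L$, H\"older's inequality gives $q=\EE[gP]\le2\|P\|_L$.

We generate $a$ from independent variables $\omega_i$ that equal $+1$ and $-1$ with probability $\delta$ each and vanish otherwise.
Let $a=\{i:\omega_i=1\}$ and $T=\{i:\omega_i\ne0\}$.
Then $P=\EE[\sum c_S\omega_S\mid a]$, where $\omega_S=\prod_{i\in S}\omega_i$.
Given $T$, the signs are uniform.
Bonami's inequality~\cite[Theorem~9.21]{odonnell} bounds the $L$-norm of a polynomial of degree $k$ in uniform signs by $L^{k/2}$ times its $2$-norm.
Together with Jensen's inequality, it yields
\begin{equation*}
    \|P\|_L^2\le L^k\Big\|\sum_{S\subseteq T}c_S^2\Big\|_{L/2}
    \le L^k\max_{|U|\le L^2}\sum_Sc_S^2(2\delta)^{|S\setminus U|}.
\end{equation*}
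For the last step, we expand the $(L/2)$th power and sum over one set at a time, with $U$ the union of the preceding sets.
Grouping by $Y=S\cap U$, we obtain
\begin{equation}
    q^2\le4L^k\sum_{j=0}^kL^{2j}(2\delta)^{k-j}\max_{|Y|=j}\sum_{S\supseteq Y}c_S^2 .
    \label{eq:recursion}
\end{equation}

For $|Y|=j\ge1$, average $(4\delta)^{-j}g\eta_Y$ over the coordinates in $Y$.
The result satisfies the hypotheses on the remaining coordinates, because $\EE|\eta_i|=2\delta$ and $|\eta_i|\le\one_{i\in a}+2\delta$.
By induction, $\sum_{S\supseteq Y}c_S^2\le(4\delta)^{2j}(L^3\delta)^{k-j}$.
The $j$th summand in~\eqref{eq:recursion} is then at most $(2L^3\delta^2)^k(8/L)^j$, and hence
\begin{equation*}
    q^2\le4L^k\big[(2\delta)^kq+(2L^3\delta^2)^k\big].
\end{equation*}
If $q>(L^3\delta)^k$, division by $q^2$ gives $1<8(2/L^2)^k$, a contradiction.
\end{proof}

We can now show that averaging $D_a$ against any single bounded nonnegative function of $a$ produces almost no negative mass.
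For a signed measure $D$, let $D_-$ denote its negative part and put $\|D\|_*=\int|y|^2\,d|D|$.

\begin{lemma}\label{lem:positive}
For every function $f(a)$ with values in $[0,1]$,
\begin{equation*}
    \big\|\big(\EE[f(a)D_a]\big)_-\big\|_*=O(m2^{-L/2}).
\end{equation*}
\end{lemma}

\begin{proof}
By convexity, we may assume that $f$ is the indicator of a family $\cX$ of sets.
We will use that a measure with density $h$ with respect to $\gamma_K$ has $\|\cdot\|_*$-norm at most $2m\|h\|_2$.

As long as $\Pr[\cX]\ge2^{-L}$, we choose an inclusion-maximal $K\subseteq\cJ$ with
\begin{equation*}
    \Pr[K\subseteq a\mid\cX]\ge(2\delta)^{|K|}
\end{equation*}
and remove the piece $\cX'=\{a\in\cX:K\subseteq a\}$ from $\cX$.
The empty set always satisfies the inequality.
Since $2^{|K|-L}\delta^{|K|}\le\Pr[\cX']\le\delta^{|K|}$, we have $|K|\le L$, and the conditional law of $a\setminus K$ given $\cX'$ has density at most $2^L$.
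By maximality of $K$, this density satisfies the hypotheses of lemma~\ref{lem:spread}.

Let $H_k=\sum\EE[\eta_S\mid\cX']\tilde\xi_S$, summed over the $k$-subsets of $\cJ\setminus K$.
Its coefficient vector has norm at most $L^{-63.5k}$.
Since $\eta_i=1$ on $K$,
\begin{equation*}
    \EE[D_a\mid\cX']=\sum_{k=0}^{2L}\cW\Big(H_k\sum_{Y\subseteq K,\ |Y|\le2L-k}\tilde\xi_Y\Big).
\end{equation*}
For $k\le L$, the inner sum equals $\prod_{i\in K}(1+\tilde\xi_i)$.
By lemma~\ref{lem:paired}, these terms together have a density $h$ with respect to $\gamma_K$ that obeys
\begin{equation*}
    \|h-1\|_{2L}\le O(1/L)+2\sum_{k\ge1}(2L^{-1/2})^k\le\tfrac12 .
\end{equation*}
As $h_-\le|h-1|^L$ pointwise, we get $\|h_-\|_2\le2^{-L}$.

For $k>L$, the inner sum is a combination of products $\prod_{i\in K'}(1+\tilde\xi_i)$ with $K'\subseteq K$, whose coefficients have absolute sum at most $3^L$.
By lemma~\ref{lem:paired}, these terms have total $\|\cdot\|_*$-norm at most $4m\,3^L\sum_{k>L}(2L^{-1/2})^k\le m2^{-L}$.
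The pieces have total probability at most one, so together they contribute at most $3m2^{-L}$.

The family $\cX$ that remains at the end has probability below $2^{-L}$.
The $\eta_S$ are orthogonal with $\EE\eta_S^2\le(2\delta)^{|S|}$.
Bessel's inequality thus gives $\sum_{|S|=k}(\EE[\one_{\cX}\eta_S])^2\le(2\delta)^k2^{-L}$.
Lemma~\ref{lem:paired} with $K=\emptyset$ now yields $\|\EE[\one_{\cX}D_a]\|_*=O(m2^{-L/2})$.
\end{proof}

\subsection{Small tests cannot certify the matrix}

\begin{proof}[Proof of theorem~\ref{thm:matrix}]
Suppose that $s\log_2(2N\rho)<\sqrt L$.
For $y\in\RR^m$, let $u_i(y)=y_i$ if $|y_i|>L\sqrt\epsilon$, and let $u_i(y)=0$ otherwise.
The form of $A+\diag(\rho d_a)$ at $(y,u(y))$ is
\begin{multline*}
    Z(a,y)=\sum_{i\in\cJ}y_i^2\one_{|y_i|\le L\sqrt\epsilon}-\frac{L^2}{4}|y|^2\\
    +\rho\sum_{i\in a}y_i^2\one_{|y_i|>L\sqrt\epsilon}.
\end{multline*}
It satisfies $|Z|\le Q|y|^2$ with $Q=\rho L^2/\delta$.
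We estimate
\begin{equation*}
    \Delta=\EE\Big[\one_{a\text{ good}}\int\big(Z(a,y)+\tfrac12|y|^2\big)\,dD_a(y)\Big]
\end{equation*}
in two ways.

First, we show that $\Delta$ is negative.
Each $\tilde\xi_S$ is a combination of products $\prod(1+\xi_i)$ whose coefficients have absolute sum at most $4^{|S|}$.
Hence $\|D_a\|_*\le m(4J+1)^{2L}$.
By~\eqref{eq:bad}, removing the indicator from $\Delta$ changes it by $o(1)$.
Since $\EE D_a=\gamma_\emptyset$ is the standard normal law, the terms that do not depend on $a$ contribute at most
\begin{equation*}
    J(L\sqrt\epsilon)^3-\frac{mL^2}{4}+\frac m2=\frac{3m}{2}-\frac{mL^2}{4}.
\end{equation*}
For the last term of $Z$, we use $\EE[\one_{i\in a}D_a]=\delta\,\cW(1+\tilde\xi_i)$.
The measure $\cW(1+\tilde\xi_i)$ is $2\gamma_{\{i\}}$ minus the average of $\gamma_{\{i,j\}}$ over the partners $j$ of $i$.
Under each of these laws, $y_i$ has variance at most $\epsilon$.
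The last term thus contributes $O(\rho mL^2e^{-L^2/4})=o(1)$, and $\Delta<-1$.

Second, we use the tests to show that $\Delta\ge-o(1)$.
For each good $a$, fix auxiliary variables that certify $\rho d_a$, and let $p_l(a)\in C_l$ be the resulting value of $T_l$.
Replace $C_l$ by the convex hull of the finitely many points $p_l(a)$.
The feasible set becomes a nonempty polyhedron.
For fixed $y$, the form of $A+\diag(d)$ at $(y,u(y))$ is an affine function of $d$ that is nonnegative on this polyhedron.
By the affine Farkas lemma, it is a nonnegative combination of the defining inequalities plus a nonnegative constant, up to terms from the equations.
Grouping the inequalities by tests, we find
\begin{equation*}
    Z(a,y)=\sum_{l=1}^N\phi_{l,y}(a),\qquad 0\le\phi_{l,y}\le Q|y|^2,
\end{equation*}
for all good $a$.
Here $\phi_{l,y}$ belongs to the space $\mathcal V_l$ of affine functions of $p_l(a)$.
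This space has dimension at most $s+1$ and does not depend on $y$.

Equip $\mathcal V_l$ with the supremum norm over good sets, and put $\varrho=1/(2N(s+1)Q)$.
The set $\{\phi\in\mathcal V_l:0\le\phi\le1\}$ has a $\varrho$-net of at most $(3/\varrho)^{s+1}$ of its elements.
By Auerbach's lemma, $\mathcal V_l$ has a basis of unit vectors $\psi_j$ in which the coordinates of every vector are bounded by its norm.
Each $\phi$ in the above set is thus of the form $f+\sum t_j\psi_j$, with $f$ in the net and $|t_j|\le\varrho$.
It follows that $\phi+\varrho(s+1)$ is a combination, with coefficients in $[0,1]$, of $f$, the functions $(1\pm\psi_j)/2$, and the constant one.

Let $\cF$ be the list of all these functions for $l=1,\dots,N$, extended by zero to the sets that are not good.
They take values in $[0,1]$.
Applying the decomposition to $\phi_{l,y}/(Q|y|^2)$ and summing over $l$, we obtain
\begin{equation*}
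    \one_{a\text{ good}}\big(Z(a,y)+\tfrac12|y|^2\big)=Q|y|^2\sum_{f\in\cF}t_f(y)f(a)
\end{equation*}
with $0\le t_f(y)\le1$.
We multiply by the density of $D_a$ at $y$ and average over $a$.
The result is at least $-Q|y|^2$ times the sum of the densities of $(\EE[fD_a])_-$.
Integrating over $y$ and applying lemma~\ref{lem:positive} gives
\begin{equation*}
    \Delta\ge-Q|\cF|\,O(m2^{-L/2}).
\end{equation*}
Now $|\cF|\le N((3/\varrho)^{s+1}+2s+3)$, so our assumption implies $\log_2(mQ|\cF|)=O(\sqrt L\log L)$.
Hence $\Delta\ge-o(1)$, a contradiction.
\end{proof}

\section{Limits of Local Stability Certificates}\label{sec:local}

We now return to power grids and state the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0>0$ and $w_0$ with the following property.
For every connected graph $G$ of treewidth $w\ge w_0$ and every $0<\vartheta<\pi/4$, there is a flat grid on $G$ with $|\theta_i|\le\vartheta$ such that every certificate with $N$ convex tests of size $s$ and loss at most $\rho$ satisfies
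\begin{equation}
    s\log_2(2N\rho)\ge w^{c_0}.
    \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
By the polynomial grid-minor theorem~\cite{chekuri}, $G$ contains a square lattice of side $\Omega(w^{c_1})$ as a minor, for an absolute constant $c_1>0$.
For suitable $c_0$ and $w_0$, we can therefore choose a large power of two $L\ge w^{2c_0}$ such that theorem~\ref{thm:universal} applies to the matrix $A$ and the set $\cD$ of theorem~\ref{thm:matrix}.
We take the grid that it provides for $\rho_0=2^L$.

Let $\cC$ be a certificate with loss at most $\rho$.
If $\rho>\rho_0$, then~\eqref{eq:main} is immediate.
Otherwise, consider
\begin{equation*}
    \cC'=\{d:\rho\kappa^0+\Gamma d\in\cC\},
\end{equation*}
which is again described by $N$ tests of size $s$.
Statement~1 of theorem~\ref{thm:universal} and the bound on the loss give $\rho\cD\subseteq\cC'$.
Statement~2 and $\cC\subseteq\cS$ give $A+\diag(d)\succ0$ on $\cC'$.
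By theorem~\ref{thm:matrix}, $s\log_2(2N\rho)\ge\sqrt L\ge w^{c_0}$.
\end{proof}

The grid in theorem~\ref{thm:main} is fixed before the certificate is chosen.
Tailoring the tests to this grid therefore cannot avoid the bound.
By~\eqref{eq:upper}, the left-hand side of~\eqref{eq:main} can always be made $O(w^2\log n)$.

\begin{corollary}\label{cor:lattice}
For every sufficiently large square lattice with $n$ buses and every $0<\vartheta<\pi/4$, there is a flat grid on it with the following property.
Every certificate with at most $2^{n^{c_0/6}}$ convex tests of size at most $n^{c_0/6}$ rejects some gain vector that stays stable when all gains are multiplied by $2^{n^{c_0/6}}$.
\end{corollary}

\begin{proof}
The lattice has treewidth $\sqrt n$.
If the claim failed, the certificate would have loss at most $\rho=2^{n^{c_0/6}}$.
The left-hand side of~\eqref{eq:main} would then be at most $3n^{c_0/3}<n^{c_0/2}$.
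\end{proof}

For natural classes of topologies, there is no intermediate behavior.

\begin{corollary}\label{cor:dichotomy}
Consider a minor-closed class of graphs.
If it excludes some planar graph, then every grid on a connected graph of the class has an exact certificate with at most $2n$ tests of bounded size.
Otherwise, the class carries arbitrarily large flat grids on which every certificate with polynomially many convex tests of bounded size has loss at least $2^{n^{\Omega(1)}}$.
\end{corollary}

\begin{proof}
In the first case, the treewidth is bounded~\cite{rst} and~\eqref{eq:upper} applies.
In the second case, the class contains all square lattices and corollary~\ref{cor:lattice} applies.
\end{proof}

\section{Applications and Examples}\label{sec:examples}

\subsection{Three inverters}

The mechanism behind theorem~\ref{thm:universal} is already visible in a triangle.
Take the path in~\eqref{eq:gadget} with $\alpha_e=-1$ and identify its two terminals.
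By~\eqref{eq:loop}, the coefficient of $\Lambda_1$ then vanishes only on the phase shift.
We can thus choose $\Lambda_1$, and then the stiffness of the terminal, so large that the grid is stable for \emph{all} positive values of $\kappa_{i'}$ and $\kappa_{j'}$.
On the other hand, the vector with $z_{i'}=z_{j'}=1$ and $z=0$ at the terminal gives
\begin{equation*}
    z^\top\Upsilon z=\kappa_{i'}+\kappa_{j'}-\chi^2 .
\end{equation*}
The cycle-free criterion fails as soon as $\kappa_{i'}+\kappa_{j'}\le\chi^2$.
It therefore has no finite loss on this grid, for any choice of the weights in~\eqref{eq:line-test} and for arbitrarily small $\vartheta$.
For a triangle, a single larger test repairs the defect.
Corollary~\ref{cor:lattice} shows that small convex tests cannot repair it on large planar grids.

\subsection{Scope of the lower bound}

Theorem~\ref{thm:main} is compatible with the small effect of cycles observed in the IEEE test cases~\cite{bacic}.
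Our susceptances and gains span many orders of magnitude, and each path in~\eqref{eq:gadget} is tuned close to its cycle-free stability limit.
The loss refers to the gains at a fixed operating point and says nothing about the margin in loading.
Moreover, the constants $c_0$ and $w_0$ are far from giving numerical bounds for real networks.

What the theorem excludes is a general guarantee.
Planarity, flat voltages, small angles, and the absence of shunts and of winding around cycles do not together ensure that small convex tests are accurate.
Convexity is essential as well.
For given gains, a Cholesky factorization of $\Xi$ decides stability in polynomially many scalar operations, but these operations do not form a convex description of $\cS$.

\section{Conclusion}

We have bounded how far convex decentralized stability certificates for lossless inverter-based grids can be improved in the worst case.
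Through its cycles, a flat grid on any topology with a sufficiently large lattice minor can simulate a given symmetric matrix with a variable diagonal.
For a suitable matrix, small convex tests must be either very numerous or very conservative, and a safety factor on the gains reduces this requirement only logarithmically.
Tests of size quadratic in the treewidth suffice for an exact certificate, and some polynomial dependence on the treewidth is unavoidable in the sense of~\eqref{eq:main}.
It remains open to determine the best exponent, and to find restrictions on susceptances and gain profiles under which small tests have a bounded loss.

\end{document}
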